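# Exact Expectation Analysis of the LMS Algorithm Has No Polynomial-Size Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact expectation analysis describes the least mean squares (LMS) algorithm by linear state equations, without the independence assumption. The known constructions grow exponentially with the filter length $N$. This paper proves that no exact linear model of polynomial size exists. For infinitely many lengths, including all powers of 5, every linear state model of the mean weights has at least $N^{\Omega(\sqrt N)}$ states. This holds for every symmetric i.i.d. input with finite moments and all but finitely many step sizes. For a Gaussian input colored by almost any two-tap filter, and almost any step size, at least $2^{N/3-2}$ states are needed. It is also proved that deciding mean-square stability is PSPACE-complete for finite-alphabet moving-average inputs and coNP-hard for Gaussian ones. All results cover both the sufficient-order and the deficient-length configurations.

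## 1. Introduction

Designers of adaptive filters rely on stochastic models to predict learning curves and to choose a stable step size. Most models of the LMS algorithm adopt the *independence assumption* (`IA`), which treats successive input vectors as independent. It yields small models, but it is false for a tapped delay line.

*Exact expectation analysis* removes `IA` by tracking joint moments of weights and input samples. Florian and Feuer [2] carried it out for two taps, and Douglas and Pan [3] for general lengths. Nascimento and Sayed [4] used the structure of the exponentially large transition matrix to derive a sufficient stability condition. Lara, Tarrataca and Haddad [1] extended the method to deficient-length filters. Their model of the mean weights exceeds eight million equations at about a dozen taps. They close by proposing to seek a simplification that works for long filters and does not reduce to the classical analysis. Existing long-filter theories [5, 6] are approximate or asymptotic.

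Equation counts of this kind are upper bounds produced by one procedure. They leave open whether other state variables could give a small exact model. This paper shows that they cannot (Theorems 1 and 2). To our knowledge, no superpolynomial lower bound was known. It also shows that no efficient algorithm of any kind decides stability, under standard complexity assumptions (Theorems 3 and 4).

The lower bounds come from a link with permutations of bounded displacement, whose recurrences were studied by Kløve [7]. Their numbers are permanents of banded Toeplitz matrices. Alekseyev and Khomovsky [8] find the generic minimal recurrence order for determinants of such matrices, and give an upper bound for permanents. We start from the classical fact that permanents and determinants agree modulo 2 (see [9]), and then separate eigenvalues by a perturbation argument in characteristic 2.

Hardness of stability questions is known for products of arbitrary matrices [10], but those results do not cover the LMS structure. Our reductions borrow the periodic encoding of computations from Orlin [11] and the additive labeling of graphs from Codenotti, Gerace and Vigna [12].

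Section 2 describes the algorithm and Section 3 defines exact models. Section 4 treats the mean weights and Section 5 treats mean-square stability. Section 6 evaluates the bounds, and Section 7 concludes.

## 2. LMS Algorithm

With $\boldsymbol x(k)=[x(k),\dots,x(k-N+1)]^T$ and step size $\beta>0$, the update is

$$\boldsymbol w(k+1)=\boldsymbol w(k)+\beta\,\boldsymbol x(k)\,[d(k)-\boldsymbol x^T(k)\boldsymbol w(k)].\tag{1}$$

As in [1], $d(k)$ is the output of a plant of length $N+P$, with $P\ge0$, plus zero-mean i.i.d. noise of finite variance that is independent of the input. The input is

$$x(k)=\sum_{m=0}^{M-1}b_m\,u(k-m),$$

where $u(k)$ is i.i.d. and symmetric, with finite moments $\gamma_m=\mathbb E[u^m(k)]$ and $\gamma_2>0$.

Two runs on the same data differ at time $k$ by $\boldsymbol\Phi(k)$ times their initial difference, where

$$\boldsymbol\Phi(k)=[\boldsymbol I-\beta\boldsymbol x(k-1)\boldsymbol x^T(k-1)]\cdots[\boldsymbol I-\beta\boldsymbol x(0)\boldsymbol x^T(0)].$$

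The algorithm is *mean-square stable* if $\mathbb E\|\boldsymbol\Phi(k)\|_F^2\to0$. Since $\boldsymbol\Phi$ does not involve the plant, the theorems below hold for every $P$.

## 3. Classical and Exact State Models

Under `IA`, the mean weights need $N$ states, and stability is an eigenvalue test on an $N^2\times N^2$ matrix.

The exact construction of [1, 3] can be summarized as follows. Let $L=N+M+P-1$ and $m\in\{1,2\}$. Take the polynomials in $\boldsymbol w(k),u(k-1),\dots,u(k-L+1)$ that have degree at most $m$ in $\boldsymbol w(k)$ and, for each $j$, total degree at most $2m(L-j)$ in $u(k-j),\dots,u(k-L+1)$. Advancing time, substituting (1), and averaging over $u(k)$ and the noise maps this space into itself. The moments of order $m$ therefore obey a linear system of size at most

$$(N+1)^m\,2^{(2m+1)L}.\tag{2}$$

**Definition.** An *exact model of size $R$* consists of an $R\times R$ matrix $\boldsymbol A$, a matrix $\boldsymbol C$ and a vector $\boldsymbol g$ such that, for every $\boldsymbol w(0)$, some $\boldsymbol y(0)$ gives

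$$\boldsymbol y(k+1)=\boldsymbol A\boldsymbol y(k)+\boldsymbol g,\qquad \mathbb E[\boldsymbol w(k)]=\boldsymbol C\boldsymbol y(k)\qquad(k\ge0).$$

The least size is denoted by $R_{\min}$.

*Remark.* The model may depend arbitrarily on the step size, the input statistics and the plant. Its states need not be moments. The first- and second-order models of [1] are both examples.

The *order* of a family of sequences over a field is the least degree of a nonzero polynomial $\sum_jp_jz^j$ such that $\sum_jp_j\,a(T+j)=0$ for all members $a$ and all $T\ge0$. Subtracting two runs of a model and applying the Cayley–Hamilton theorem gives

$$R_{\min}\ge\text{order of }\{T\mapsto\mathbb E[\boldsymbol\Phi(T+1)]_{ii}:\ 0\le i<N\}.\tag{3}$$

The order is at least $R$ exactly when the matrix $[a(T+j)]$, with rows $(a,T)$ and columns $0\le j<R$, has a nonzero $R\times R$ minor. Hence reducing modulo 2 or specializing a parameter cannot increase the order. Also, a lower bound on the order in (3) at one value of $(\beta,b_0,\dots,b_{M-1})$ holds outside the zero set of a nonzero polynomial. Multiplying all sequences by $\lambda^{T+1}$, with $\lambda\neq0$, leaves the order unchanged.

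## 4. Mean Weight Behavior

**Theorem 1 (white input).** *Let 2 and 3 be primitive roots modulo $N\ge5$, and let $x(k)=u(k)$ have any distribution allowed in Section 2. For all but finitely many $\beta$,*

$$R_{\min}\ge\frac12\binom{N-1}{\lfloor\sqrt{(N-1)/10}\rfloor}=N^{\Omega(\sqrt N)}.$$

*For every $M$, the same bound holds for almost all $(\beta,b_0,\dots,b_{M-1})$.*

**Theorem 2 (colored input).** *Let 2 be a primitive root modulo $N\ge3$, and let $M\ge2$. Suppose that each $\gamma_{2m}/\gamma_2^m$ is a ratio of odd integers, as for Gaussian, uniform and binary $u(k)$. For almost all $(\beta,b_0,\dots,b_{M-1})$,*

$$R_{\min}\ge2^{\varphi(N)/2-2}\ge2^{N/3-2},$$

*where $\varphi$ is Euler's function.*

Both theorems apply to all powers of 5 and to $N=19,29,53,101$, among others. By (2), Theorem 2 gives $R_{\min}=2^{\Theta(N)}$ along these lengths when $M$ and $P$ are fixed.

### 4.1. Algebraic Tools

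Let $N$ be odd, let $n=N-1$, and let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. A condition in square brackets denotes its indicator. We work in the commutative algebra

$$\mathcal E=\mathbb F[\theta_1,\dots,\theta_n]/(\theta_1^2,\dots,\theta_n^2).$$

Put $\theta_0=\theta_1+\dots+\theta_n$ and read indices modulo $N$, so that $\sum_j\theta_j=0$. Then $\theta_j\mapsto\theta_{j-1}$ defines an automorphism $U$ with $U^N=1$. Elements of $\mathcal E$ also denote multiplication operators, and $U^{-t}\theta_jU^t=\theta_{j+t}$.

Every linear functional on the span of the $\theta_j$ extends to a derivation of $\mathcal E$. These derivations commute and have square zero. They include $\partial_j=\partial/\partial\theta_j$ for $1\le j\le n$. Note that $\partial_1\theta_0=1$.

**The register.** A monomial lists the occupied cells of a register with cells $1,\dots,n$. A *step* appends an empty cell $N$, changes one cell, discards cell 1, and renumbers the rest. Filling the empty cell $j$ and then discarding an occupied cell is the operator

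$$L_j=U(\theta_j\partial_1+[j=1])\quad(1\le j\le N),\qquad\sum_jL_j=U.\tag{4}$$

Indeed, for $j\ge2$ the operator $\partial_1$ requires cell 1 to be occupied and removes it. For $j=1$, the operator $1+\theta_1\partial_1$ keeps the monomials in which cell 1 was empty.

Let $v_r=\theta_1\cdots\theta_r$, and let $o_r$ be the functional that extracts the coefficient of this monomial.

**Fourier basis.** Fix a primitive $N$-th root of unity $\zeta\in\mathbb F$. For nonzero $a\in\mathbb Z_N$ put $f_a=\sum_j\zeta^{-aj}\theta_j$. Then $\theta_j=\sum_a\zeta^{aj}f_a$ and $Uf_a=\zeta^{-a}f_a$. The products $f_S=\prod_{a\in S}f_a$ form a basis of $\mathcal E$.

For $|S|=r$, the coefficient of $f_S$ in $v_r$ is $\det(\zeta^{al})$, and $o_r(f_S)=\det(\zeta^{-al}+1)$, where $a\in S$ and $1\le l\le r$. Both reduce to Vandermonde determinants, the second after subtracting consecutive columns. Squaring a determinant in characteristic 2 squares its entries. Thus $f_S$ contributes to $o_rU^tv_r$ the weight

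$$\mu_t(S)=\det(\zeta^{2al})_{a\in S,\,0\le l<r}\ \prod_{a\in S}(1+\zeta^a)\,\zeta^{a(1-r-t)}\ \neq0.\tag{5}$$

If 2 is a primitive root modulo $N$, then $N$ is a power of an odd prime $p$. Put $q=N/p$. A *class* is a residue class modulo $q$ in $\mathbb Z_N$, with 0 deleted. A set is *thin* if it contains fewer than half of the elements of each class.

**Lemma 1.** *Let 2 be a primitive root modulo $N$, and let $S,S'\subseteq\mathbb Z_N\setminus\{0\}$ satisfy $\sum_{a\in S\triangle S'}\zeta^a\in\mathbb F_2$. If $S$ is thin and $|S'|\le|S|$, then $S'=S$.*

*Proof.* The minimal polynomial of $\zeta$ over $\mathbb F_2$ is $\sum_{i<p}z^{iq}$. Its multiples of degree less than $N$ are supported on unions of residue classes modulo $q$. Hence $S\triangle S'$ is a union of classes. Complementing a thin set inside a class increases its size, so this union is empty. ∎

The next lemma bounds the order through a leading-order perturbation.

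**Lemma 2.** *Let $\mathcal A$ be a square matrix over $\mathbb F[[\tau]]$ that reduces to $\begin{pmatrix}U&*\\0&0\end{pmatrix}$ at $\tau=0$. It has an invariant graph $\{(\psi,Y\psi)\}$ with $Y=O(\tau)$, on which it acts as a map $\psi\mapsto G\psi$. Suppose that*

$$G^N=1+\tau^mH+O(\tau^{m+1}),$$

*and let $D$ be a polynomial in $H$. Consider sequences $a_r(T)=\tilde o_r\mathcal A^T\tilde v_r$, where, at $\tau=0$, $\tilde v_r=(v_r,0)$ and $\tilde o_r$ equals $o_r$ on the first block. Then the order of $\{a_r\}$ is at least that of $\{e\mapsto o_rU^tD^ev_r\}_{r,t}$.*

*Proof.* At $\tau=0$, the characteristic polynomial of $\mathcal A$ is that of $U$ times a power of $z$. These factors are coprime. By Hensel's lemma the factorization lifts, and it gives an invariant splitting whose projections are polynomials in $\mathcal A$. Let $\Pi$ be the projection belonging to $U$. Its range reduces to the first block, so it is a graph.

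Let $\pi(z)$, of degree $R$, annihilate all the $a_r$. The functionals $f\mapsto\tilde o_rf(\mathcal A)\tilde v_r$ then factor through the $R$-dimensional algebra $\mathbb F((\tau))[z]/(\pi)$. Write $D=Q(H)$ and put $h(z)=Q((z^N-1)/\tau^m)$. In that algebra, $h$ satisfies a nonzero polynomial $g$ of degree at most $R$. Scale $g$ so that its coefficients lie in $\mathbb F[[\tau]]$ and its reduction $\bar g$ is nonzero. Then

$$\tilde o_r\,\mathcal A^t\,h(\mathcal A)^e\,g(h(\mathcal A))\,\Pi\,\tilde v_r=0.$$

On the graph, $h(\mathcal A)=D+O(\tau)$. Setting $\tau=0$ gives $o_rU^tD^e\bar g(D)v_r=0$ for all $r,t,e$. ∎

### 4.2. White Input

Write $y_j=x(j)x(j-1)$.

**Lemma 3.** *Let $x(k)=u(k)$ and $\tau=-1/(\beta\gamma_2)$. Then*

$$\mathbb E[\boldsymbol\Phi(T+1)]_{ii}=(-\beta\gamma_2)^{T+1}\sum\ \prod_{k=0}^T\bigl(1+\tau[i_k=i_{k+1}]\bigr).\tag{6}$$

*Here $i_0=i_{T+1}=i$. The sum is over $i_1,\dots,i_T\in\{0,\dots,n\}$ such that $k\mapsto k-i_k$ is a bijection from $\{1,\dots,T\}$ onto $\{1-i,\dots,T-i\}$.*

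*Proof.* Expand the matrix product, taking the rank-one term at times $k_0<\dots<k_m$. Each resulting monomial has the form

$$(-\beta)^{m+1}x(k_0-i)\,x(k_m-i)\prod_{l=1}^mx(k_{l-1}-j_l)\,x(k_l-j_l).$$

Its mean vanishes unless every sample occurs an even number of times. In that case the intervals $[k_{l-1}-j_l,\,k_l-j_l]$ cover each unit segment of $[k_0-i,\,k_m-i]$ an odd number of times. Their total length is $k_m-k_0$, so they tile it. Every sample that occurs then occurs exactly twice, and the mean is $(-\beta\gamma_2)^{m+1}$.

The left side of (6) therefore depends only on $\beta\gamma_2$, and we may take $u(k)=\pm1$. The $(i_{k+1},i_k)$ entry of the $k$-th factor is now $([i_k=i_{k+1}]-\beta)\,x(k-i_k)\,x(k-i_{k+1})$. The samples multiply to

$$x(-i)\,x(T-i)\prod_{k=1}^Ty_{k-i_k}=\prod_{j=1-i}^{T-i}y_j\ \prod_{k=1}^Ty_{k-i_k}.$$

The $y_j$ are independent uniform signs, so the mean is the indicator of the bijection condition. ∎

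**Proof of Theorem 1.** We reduce the sum in (6) modulo 2, treating $\tau$ as an indeterminate.

*Step 1: a transfer matrix.* At step $k$, let cells $1,\dots,N$ stand for the indices $k-N+1,\dots,k$. Put $r=n-i$ and declare the indices $2-N,\dots,-i$ occupied at the start. A bijection in (6) is then a sequence of $T$ operators $L_j$ leading from $v_r$ to $v_r$.

Expand the product in (6). Each selected factor $\tau$ forces the next step to use the same cell number. Let $\phi_j$ collect the terms whose next step is forced to use cell $j$, and let $\psi$ collect the others. One step gives

$$\psi'=U\psi+\sum_jL_j\phi_j,\qquad\phi_j'=\tau L_j(\psi+\phi_j).$$

Initially $\psi=v_r$, $\phi_{N-i}=\tau v_r$, and the other components vanish. The output is $o_r(\psi+\phi_{N-i})$.

*Step 2: the perturbation.* In Lemma 2, invariance of the graph gives $Y_j=\tau L_jU^{-1}+O(\tau^2)$. Thus $G=U+\tau BU^{-1}+O(\tau^2)$, where $B=\sum_jL_j^2$. It follows that $G^N=1+\tau H+O(\tau^2)$, with

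$$H=\sum_{t\in\mathbb Z_N}U^{-t}(U^{-2}B)U^t.$$

Let $\alpha_t=U^{-t}\partial_1U^t$, so that $\alpha_t(\theta_j)=[j=t]+[j=t+1]$. Let $\Omega=\sum_j\theta_j\theta_{j+1}$. By (4),

$$\begin{aligned}U^{-2}B&=\sum_j(\theta_{j+1}\alpha_1+[j=1])(\theta_j\alpha_0+[j=1])\\&=1+(\theta_1+\theta_2+\theta_3)\alpha_0+\theta_2\alpha_1+\Omega\,\alpha_0\alpha_1.\end{aligned}$$

Summing over $t$ gives

$$D:=H+1=\sum_t(\theta_{t+2}+\theta_{t+3})\alpha_t+\Omega\Lambda,\qquad\Lambda=\sum_t\alpha_t\alpha_{t+1}.$$

The first term of $D$ is the derivation $\theta_j\mapsto\theta_{j+1}+\theta_{j+3}$. It multiplies $f_S$ by

$$\varepsilon(S)=\sum_{a\in S}(\zeta^a+\zeta^{3a}).$$

Call $S$ *paired* if it contains some pair $\{a,-a\}$. Both $\Omega$ and $\Lambda$ commute with $U$. Hence $\Omega$ is a combination of the products $f_af_{-a}$, and $\Lambda$ is a combination of the operators $\partial^2/\partial f_a\partial f_{-a}$. So $\Omega\Lambda$ kills every unpaired $f_S$, and its range lies in the span of the paired ones. Consequently,

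$$o_rD^ev_r=\sum_{S\text{ unpaired},\ |S|=r}\mu_0(S)\,\varepsilon(S)^e+\mathrm{rem}(e),\tag{7}$$

where the order of $\mathrm{rem}$ is at most the number of paired $r$-sets.

*Step 3: counting.* If $\varepsilon(S)=\varepsilon(S')$, then $\sum_{a\in S\triangle S'}\zeta^a$ is fixed by $\zeta\mapsto\zeta^3$. This automorphism generates the Galois group of $\mathbb F_2(\zeta)$, so the sum lies in $\mathbb F_2$. By Lemma 1, a thin $r$-set shares its value of $\varepsilon$ with no other $r$-set. Its weight (5) is nonzero. Since order is subadditive, the order of (7) is at least

$$\#\{\text{thin unpaired }r\text{-sets}\}-\#\{\text{paired }r\text{-sets}\}.$$

Take $r=\lfloor\sqrt{n/10}\rfloor$. A random $r$-set is paired with probability at most $(n/2)(r/n)^2$. Since $p\ge5$, every class has some size $m\ge4$. The set contains at least half of such a class with probability at most $2^m(r/n)^{\lceil m/2\rceil}\le16r^2/n^2$. There are at most $n/4$ classes. The order is therefore at least

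$$\binom nr\Bigl(1-\frac{5r^2}{n}\Bigr)\ge\frac12\binom nr.$$

By Lemma 2, a minor of at least this size formed from the sums in (6) is a nonzero polynomial in $\tau$. Both assertions follow from (3) and the observations after it. ∎

### 4.3. Colored Input

**Proof of Theorem 2.** By Section 3, it suffices to find a nonzero minor when $\gamma_2=1$ and $x(k)=u(k)+bu(k-1)$.

*Step 1: reduction modulo 2.* The coefficient of $(-\beta)^{T+1}$ in $\mathbb E[\boldsymbol\Phi(T+1)]_{ii}$ is

$$c_i(T)=\mathbb E\Bigl[x(-i)\,x(T-i)\prod_{k=1}^T\ \sum_{j=k-N+1}^ky_j\Bigr].$$

No higher power of $\beta$ occurs. Hence a minor formed from the $c_i$ is, up to sign, a coefficient of the corresponding minor in (3). It is enough to bound the order of $\{c_i\}$.

Every even moment is 1 modulo 2. Inside expectations we may therefore set $u^2(j)=1$, which gives $x^2(j)=(1+b)^2$. Divide every sample by $1+b$, so that $x^2(j)=1$ and $\mathbb E[y_j]=\rho:=b/(1+b^2)$.

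For a finite set $B$, the product $\prod_{j\in B}y_j$ telescopes to two samples for each maximal block of consecutive integers in $B$. These samples are distinct, and each $u(j)$ appears in at most two of them. Their mean is nonzero only if they pair up at adjacent times. Hence

$$\mathbb E\prod_{j\in B}y_j=\rho^{|B|}\,[B\text{ contains no two consecutive integers}].\tag{8}$$

The normalized $c_i(T)$ are polynomials in $\rho$, and substituting $\rho=\tau^2$ preserves their order.

*Step 2: a transfer matrix.* Use the register of Section 4.2, started at $v_r$ with $r=n-i$. Choosing $y_j$ now toggles the cell of index $j$. The set $B$ in (8) has two parts. The part $B_-$ consists of the indices in $[2-N,T-i]$ that end empty. The part $B_+$ consists of the larger indices that end occupied.

If $a$ steps empty a cell, counting occupied cells gives $|B_-|-|B_+|=2a$. Therefore

$$\rho^{|B|}=\tau^{|B_-|}\,\tau^{2a}\,\tau^{3|B_+|}.$$

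Accordingly, give weight $\tau^2$ to emptying a cell and weight $\tau$ to discarding an empty cell. The output functional accounts for the cells that remain at time $T$. It equals $o_r$ at $\tau=0$.

Put $\sigma=\sum_{j=1}^n\partial_j$. The four kinds of step contribute as follows.

- Fill a cell and discard an occupied one: $U$, by (4).
- Empty a cell and discard an occupied one: $\tau^2U\sigma\partial_1$.
- Fill a cell and discard an empty one: $\tau\theta_0U(1+\theta_1\partial_1)=\tau\theta_0U$, since $\theta_0^2=0$.
- Empty a cell and discard an empty one: $O(\tau^3)$.

By (8), two empty cells cannot be discarded in succession. Let $\phi$ collect the terms whose last discarded cell was empty, and let $\psi$ collect the others. Then

$$\psi'=U(1+\tau^2\sigma\partial_1)(\psi+\phi),\qquad\phi'=(\tau\theta_0U+O(\tau^3))\,\psi.$$

*Step 3: the perturbation.* Invariance of the graph in Lemma 2 means that $G=U(1+\tau^2\sigma\partial_1)(1+Y)$ and $YG=\tau\theta_0U+O(\tau^3)$. Solving gives

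$$Y=\tau\theta_0+\tau^2\theta_0\theta_{-1}+O(\tau^3).$$

Let $\iota_t=U^{-t}\sigma U^t$, so that $\iota_t(\theta_j)=1+[j=t]$. Then $\partial_1=\iota_0+\iota_1$ and $\sigma\partial_1=\iota_0\iota_1$. Since $\sum_t\theta_t=0$, we obtain, modulo $\tau^3$,

$$G^N=\prod_{t=N-1}^{0}\bigl(1+\tau\theta_t+\tau^2(\theta_t\theta_{t-1}+\iota_t\iota_{t+1})\bigr)=1+\tau^2H.$$

Here $H=\Omega'+\Lambda'$, with

$$\Omega'=\sum_{0\le t<t'<N}\theta_t\theta_{t'}+\sum_t\theta_t\theta_{t+1},\qquad\Lambda'=\sum_t\iota_t\iota_{t+1}.$$

Both operators have square zero. Moreover, $\iota_t(\Omega')=\eta_t:=\theta_{t-1}+\theta_t+\theta_{t+1}$ and $\iota_{t+1}(\eta_t)=0$. The Leibniz rule gives

$$D:=H^2=\Omega'\Lambda'+\Lambda'\Omega'=\sum_t(\eta_{t-1}+\eta_{t+1})\,\iota_t.$$

This is the derivation $\theta_j\mapsto\theta_{j-2}+\theta_{j-1}+\theta_{j+1}+\theta_{j+2}$. It multiplies $f_S$ by $\kappa(S\triangle(-S))$, where

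$$\kappa(K)=z_K+z_K^2,\qquad z_K=\sum_{a\in K}\zeta^a.$$

*Step 4: counting.* Let $K=-K$ be thin, and put $r=|K|/2$. The map $z\mapsto z+z^2$ has kernel $\mathbb F_2$. By Lemma 1, different such sets $K$ give different values $\kappa(K)$. By the same lemma, an $r$-set $S$ has eigenvalue $\kappa(K)$ exactly when it selects one element from each pair $\{a,-a\}\subseteq K$.

Choose $t$ so that $m=1-r-t$ satisfies $2m\equiv1\pmod N$. By multilinearity, the sum of the weights (5) over these sets $S$ is a single determinant. It has one row for each pair and entries

$$(1+\zeta^a)\,\zeta^{-am}\bigl(\zeta^{a(2l+1)}+\zeta^{-a(2l+1)}\bigr),\qquad0\le l<r.$$

The last factor equals $s_a=\zeta^a+\zeta^{-a}$ times a monic polynomial of degree $l$ in $s_a^2$. The $s_a$ are nonzero, and they are distinct for distinct pairs. The determinant is thus a nonzero multiple of a nonzero Vandermonde determinant. It follows that $\kappa(K)$ is a root of every polynomial that annihilates $e\mapsto o_rU^tD^ev_r$.

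It remains to count the symmetric thin sets. Each of the $(q-1)/2$ pairs of opposite classes allows $2^{p-1}$ choices. The class of multiples of $q$ consists of $(p-1)/2$ pairs and allows at least $2^{(p-1)/2-2}$ choices. The total is at least $2^{q(p-1)/2-2}=2^{\varphi(N)/2-2}$. Lemma 2 completes the proof. ∎

## 5. Mean-Square Convergence

One might hope to test stability without building a state model. In the following problems, $N$ is given in unary, and $\beta,b_0,\dots,b_{M-1}$ are explicitly listed rationals.

**Theorem 3.** *Let $u(k)$ be specified by finitely many rational values and probabilities. Deciding mean-square stability is PSPACE-complete, even for $N=1$.*

**Theorem 4.** *For standard Gaussian $u(k)$, deciding mean-square stability is coNP-hard, even for $N=1$.*

Auxiliary notation in this section is independent of Section 4.

### 5.1. A Labeling Lemma

Label the elements of $\Sigma=\{1,\dots,s\}$ by $c(v)=v+4sv^2+16s^3v^3$, and put $\bar c=c(s)$. A sum of three labels determines three power sums, and hence the three elements. In particular, a difference $c(v')-c(v)$ with $v\ne v'$ determines $(v,v')$.

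**Lemma 4.** *Suppose that $z_j-z_i$ is a difference of two distinct labels whenever $0<j-i\le3$. Then $z_j=z\pm c(v_j)$ for some elements $v_j$, with the same $z$ and the same sign for all $j$.*

*Proof.* Lift $c(v')-c(v)$ to the vector $e_{v'}-e_v$, viewed as an arrow from $v$ to $v'$. By the three-label property, these lifts add along triangles. So the lifts of two or three consecutive gaps sum to an arrow.

Two arrows sum to an arrow only if the second starts where the first ends, or ends where the first starts. A change from the first alternative to the second would give three arrows $v\to v'$, $v'\to v''$, $v'''\to v'$. Their sum is $e_{v'}+e_{v''}-e_v-e_{v'''}$. No terms cancel, because the single arrows and the two consecutive pair sums are nonzero. This sum is not an arrow. The opposite change is excluded by negation. Thus one alternative holds throughout. ∎

### 5.2. Proof of Theorem 3

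*Membership.* By Section 3, $\mathbb E\|\boldsymbol\Phi(k)\|_F^2$ is the output of a linear system of exponential size whose entries are computable in polynomial time. Its generating function is rational and has nonnegative coefficients. By Pringsheim's theorem, the coefficients tend to zero exactly when there is no pole in $(0,1]$.

Determinants, polynomial greatest common divisors and the counting of real roots in an interval are in NC [13, 14], and hence in polylogarithmic space [15]. On these exponentially large objects they require polynomial space.

*Hardness, Step 1: words.* Pair the configuration of a deterministic polynomial-space machine with a counter long enough for a complete run. Define a partial map that advances both. When the counter overflows, the map restarts the machine on its input if it has accepted, and is undefined otherwise. This map has an infinite orbit exactly when the machine accepts.

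Write its repeated evaluation as a periodic sequence of NAND gates, each reading two of the preceding $n$ gates, with $n\ge3$ polynomial. Repeat the period until it exceeds $n$. A symbol of $\Sigma$ consists of a position in the period and two input bits. Delete the symbols that report "undefined".

For $1\le d\le n$, let $\mathcal R_d$ consist of the pairs $(v,v')$ such that $v'$ is $d$ positions after $v$, and any input that $v'$ reads from $d$ gates back equals the output of $v$. Such symbols are distinct. A word is *legal* if all its pairs at each distance $d\le n$ lie in $\mathcal R_d$.

An infinite legal word exists exactly when the machine accepts. Any $n$ consecutive symbols determine the next. So if the machine rejects, no block of $n$ symbols repeats. Legal words then have length at most $K=|\Sigma|^n+n$, and there are at most $K^2$ of them.

*Step 2: a pulse shape.* Take $g=22(n+1)(2\bar c+1)$ and $G=g^2$. Put

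$$\mathcal D=\{dG+c(v')-c(v):\ 1\le d\le n,\ (v,v')\in\mathcal R_d\}.$$

We construct $A\subset\mathbb Z$ whose differences avoid $\mathcal D$ and all intervals $[dG-\bar c,\,dG+\bar c]$ with $d>n$, but include every other integer in $[1,\,nG+G/2]$. Start from

$$\{1-g,\dots,0\}\ \cup\ \{dG+(2\bar c+1)d+gj:\ 0\le d\le n,\ 1\le j\le g-3\}.$$

Its positive differences are of three kinds.

- Those within the interval are smaller than $g$.
- Those between the interval and progression $d$ lie in $dG+[g,\,G-g]$ and cover $dG+[2g,\,G-2g)$.
- Those between progression points are farther than $\bar c$ from $G\mathbb Z$. For different $d$, this is seen modulo $g$.

At most $4g(n+1)$ required differences $f$ are missing. For each one, add two points $a,a+f$ to the right of the current set, with neither within $\bar c$ of a current point modulo $G$. The set never exceeds $10g(n+1)$ points, so at most $20g(n+1)(2\bar c+1)<G$ residues of $a$ are excluded. The final set $A$ has polynomial diameter. Translate it so that $\min A=0$.

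*Step 3: counting packings.* Call $X\subset\mathbb Z$ a *packing* if the sets $A+k$, for $k\in X$, are disjoint. A legal word $(v_j)$ gives the packing $\{jG+c(v_j)\}$.

Conversely, cut a finite packing into *runs* at the gaps exceeding $3G/2$. In a run $k_0<k_1<\cdots$, every gap lies in $\mathcal D$ and is within $\bar c$ of $G$. For $d\le n$, it follows that $k_{j+d}-k_j-dG=c(v')-c(v)$ for some $(v,v')\in\mathcal R_d$. Lemma 4, applied to $k_j-jG$, shows that the run or its mirror image comes from a legal word. A run of $m$ points therefore spans at least $(m-1)G-\bar c$.

Set $h=10K$, $\lambda=h^{2G}$ and $\eta=1/(KG)$. Let $Z_T=\sum\lambda^{|X|}$, summed over the packings in $[0,T)$. If the machine accepts, then

$$\liminf_{T\to\infty} Z_T^{1/T}\ge h^2.\tag{9}$$

If it rejects, there are at most $2K^2$ shapes of runs, each with $m\le K$ points. Put $z=(1+\eta)/h^2$. Give a run and its following gap the weight $\lambda^mz^\ell$, where $\ell$ is their combined length. Since $\ell>mG$, the sum of all these weights is at most

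$$2K^2(1+\eta)^{KG}\frac z{1-z}<\frac12.$$

Hence $\sum\lambda^{|X|}z^{\max X}$ converges over the finite packings with $\min X=0$, and

$$\limsup_{T\to\infty} Z_T^{1/T}\le h^2/(1+\eta).\tag{10}$$

*Step 4: the LMS instance.* Take $N=1$ and $\beta=1$, so that $\Phi^2(T)=\prod_{0\le k<T}(1-x^2(k))^2$. By bisection, choose a rational $b_0\in(1,2)$ such that $W=(b_0^2-1)^2$ satisfies

$$1+\eta/3\le Wh^2\le1+2\eta/3.\tag{11}$$

For a large integer $t$, put $b_m=1/t$ for $m\in A\setminus\{0\}$, and let the remaining coefficients vanish. Let $u(k)=\pm t^2$ with total probability $\epsilon$, and $u(k)=\pm1$ otherwise. With $W_m=(b_mt^2)^4$, define $\epsilon$ by

$$\frac\epsilon{1-\epsilon}\prod_{m\in A}\frac{W_m}W=\lambda.$$

Let $X$ be the set of times at which $|u|=t^2$, and put $\chi=16|A|^4/t^4$. The factor $(1-x^2(k))^2$ depends on how many translates $A+k'$, with $k'\in X$, contain $k$.

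- If none does, the factor is $W+O(|A|/t)$.
- If one does, with $k=k'+m$, the factor is $W_m(1+O(1/t))$.
- If $j\ge2$ do, the factor is at most $16|A|^4\max W_m\le W\chi^{j-1}\prod(W_m/W)$. The maximum and the product run over the $j$ offsets.

Choose $t$, with polynomially many bits, so that these relative errors, $\epsilon$ and $\lambda\chi$ are all below $\eta/100$.

Each point of $X$ outside a maximal packing contained in $X$ adds at least one factor $\chi$. Summing over these extra points costs at most $(1+\lambda\chi)^{T+M}$. The ends of the time interval contribute a factor bounded independently of $T$. Thus, for some constant $C$,

$$C^{-1}\bigl[(1-\eta/10)W\bigr]^TZ_T\le\mathbb E[\Phi^2(T)]\le C\bigl[(1+\eta/10)W\bigr]^TZ_{T+M}.$$

By (9)–(11), the filter is stable exactly when the machine rejects. All its data have polynomial length, and PSPACE is closed under complement. ∎

### 5.3. Proof of Theorem 4

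We reduce from the problem of deciding whether a graph on $\Sigma$ has a clique of odd size $p\ge3$. Vectors with entries in $\{0,\pm1\}$ are called *ternary*.

*Step 1: a circulant quadratic form.* Let $q$ be the least power of two exceeding $20\bar c$. Index vectors by $\mathbb Z_p\times\mathbb Z_q\cong\mathbb Z_n$, where $n=pq$. Let $E$ consist of the numbers $3(c(v')-c(v))$ with $v,v'$ adjacent, and put $\nabla s(i,j)=s(i,j+1)-s(i,j)$. Define the translation-invariant forms

$$\begin{aligned}Q_0&=\sum_{i,j}\bigl(s(i,j)+s(i,j+q/2)\bigr)^2,\\Q_1&=(q-2)\|\nabla s\|^2-4\|s\|^2,\\Q_2&=(p-1)\|\nabla s\|^2-\sum_{i\ne i'}\sum_j\sum_{e\in E}\nabla s(i,j)\,\nabla s(i',j+e).\end{aligned}$$

Let $s$ be ternary with $Q_0=0$. In each nonzero row, the squared gradient norm is a positive multiple of 4. If it equals 4, the row has at least two zeros. Hence $Q_1\ge0$, with equality exactly when each nonzero row is a shift, by some $z_i$, of $(0,1,\dots,1,0,-1,\dots,-1)$ with antipodal zeros.

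The gradient of this pattern has autocorrelation 4 at lag 0 and 2 at lags $\pm1$. It is negative at lags $q/2$ and $q/2\pm1$, and zero elsewhere. So each ordered pair of nonzero rows contributes at most 4 to the sum in $Q_2$, with equality exactly when $z_{i'}-z_i\in E$ modulo $q$.

It follows that $Q_2\ge0$ whenever $Q_0=Q_1=0$. Equality with $s\ne0$ holds exactly when all $p$ rows are nonzero and all these differences lie in $E$. Since $q>20\bar c$, the relations lift to the integers. By Lemma 4, they can hold exactly when a clique exists.

For a sufficiently large polynomial $K$, the form $Q=K^2Q_0+KQ_1+Q_2$ is thus a nonnegative integer on ternary vectors. It has a nontrivial zero exactly when there is a clique. Define a symmetric circulant matrix $J$ by $s^TJs=\|s\|^2-2nQ(s)$.

- With a clique, some nonzero ternary $s$ has $s^TJs=\|s\|^2$.
- Without a clique, every ternary $s$ has $s^TJs\le-\|s\|^2$.

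Also $\|J\|\le B$ for some polynomially bounded $B\ge1$.

*Step 2: real vectors.* Put $f(v)=\log\,(1-v^2)^2$ and $f_+=\max(f,0)$. For $|v|>1$, $f$ has negative second derivative as a function of $v^2$. So $f(v)/v^2$ attains its maximum $\kappa>0$ only at two points $\pm v_*$, and for some constant $c_1>0$,

$$f_+(v)\le\kappa v^2-c_1\operatorname{dist}(v,\{0,\pm v_*\})^2.$$

Write a real vector as $\xi=v_*s+e$, with $s$ the nearest ternary choice. Without a clique,

$$\xi^TJ\xi\le-\tfrac12v_*^2\|s\|^2+3B^2\|e\|^2.$$

Take $\epsilon$ to be a small constant times $B^{-2}$. The last two inequalities give

$$\sum_kf_+(\xi_k)\le\kappa\,\xi^T(I-\epsilon J)\xi-\tfrac14\kappa\epsilon\|\xi\|^2.$$

With a clique, the vector $\xi=v_*s$ instead satisfies $\sum_kf(\xi_k)=\kappa\,\xi^T(I-\epsilon J)\xi+\kappa\epsilon\|\xi\|^2$.

Let $\mathsf A$ be a rational circulant matrix approximating $[2\kappa(I-\epsilon J)]^{-1/2}$ to within a small constant times $\epsilon$. Both $\mathsf A$ and its inverse have norm $O(1)$. For some inverse-polynomial $\delta>0$, the case without a clique gives

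$$\sum_kf_+((\mathsf Ah)_k)\le(\tfrac12-\delta)\|h\|^2\quad\text{for all }h.\tag{12}$$

With a clique, some $h\ne0$ satisfies

$$\mathsf Ah\in\{0,\pm v_*\}^n,\qquad\sum_kf((\mathsf Ah)_k)\ge(\tfrac12+\delta)\|h\|^2.\tag{13}$$

*Step 3: the LMS instance.* Let $a$ be the convolution kernel of $\mathsf A$, and let $L$ be a sufficiently large polynomial. Take $N=1$, $\beta=1$, and

$$b_m=a(m\bmod n)/L,\qquad0\le m<nL.$$

The input has variance $\sigma^2=O(1/L)$, and $\Phi^2(T)=\exp\sum_{0\le k<T}f(x(k))$.

*Step 4: a clique implies instability.* Shift $u$ by the periodic extension of the vector $h$ in (13). This shifts $x$ by the periodic extension of $\mathsf Ah$. The function $f$ is smooth near $0$ and $\pm v_*$, and its singularities are integrable. So $\mathbb Ef(v+x(k))\ge f(v)-O(\sigma)$ at these three points. Gaussian change of measure and Jensen's inequality give

$$\liminf_{T\to\infty}\frac nT\log\mathbb E[\Phi^2(T)]\ge\delta\|h\|^2-O(n\sigma)>0.$$

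*Step 5: no clique implies stability.* Let $h$ be a finitely supported sequence and put $\xi=b*h$. Divide time into blocks of length $n$. On block $j$, the sequence $\xi$ equals $\mathsf A\bar h_j$ plus an error, where $\bar h_j$ is the average of blocks $j-L+1,\dots,j$ of $h$.

The error involves only blocks $j$ and $j-L$, and its total norm is $O(\sqrt n/L)\|h\|$. By convexity, $\sum_j\|\bar h_j\|^2\le\|h\|^2$. Since $f_+$ is Lipschitz and vanishes near zero, $|f_+(v)-f_+(v')|\le C|v-v'|(|v|+|v'|)$. Thus (12) yields an inverse-polynomial $\delta'\in(0,1)$ such that

$$\sum_k\bigl[f_+(\xi_k)+\delta'\xi_k^2\bigr]\le\tfrac12\|h\|^2.\tag{14}$$

Next, for some $K'=O(\delta'^{-3})$ and all real $v,y$,

$$f(v+y)\le f_+(v)+\delta'v^2+g(y),\qquad g(y)=-\tfrac12\delta'y^2+K'y^4.\tag{15}$$

If $|v|,|y|\le1/2$, this follows from $f(v+y)\le-\delta'(v+y)^2$ and $(v+y)^2\ge y^2/2-v^2$. Otherwise, use $f(v+y)\le f_+(v)+C|y|$ together with $C|y|+y^2/2\le\delta'v^2+K'y^4$.

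Finally, we apply the dual form of the Gaussian transportation inequality [16]. It states that if $F(u+h)\le F_0(u)+\|h\|^2/2$ for all vectors $u,h$, then $\mathbb Ee^{F}\le e^{\mathbb EF_0}$ under the standard Gaussian measure. By (14) and (15), the hypothesis holds for $F=\sum_{0\le k<T}f(x(k))$ and $F_0=\sum_{0\le k<T}g(x(k))$. Hence

$$\mathbb E[\Phi^2(T)]\le\exp\bigl(T(-\delta'\sigma^2/2+3K'\sigma^4)\bigr),$$

which tends to zero when $L$ is a large enough polynomial. The filter is therefore stable exactly when there is no clique. ∎

## 6. Results

Table 1 evaluates the bounds of Section 4, for parameters outside the exceptional sets. Its last two columns apply to every possible choice of state variables.

| $N$ | Classical model | Exact, white input | Exact, Gaussian input with $M=2$ |
|---|---|---|---|
| 53 | 53 | $\ge663$ | $\ge1.6\times10^{7}$ |
| 101 | 101 | $\ge80\,850$ | $\ge2.8\times10^{14}$ |
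| 625 | 625 | $\ge3.5\times10^{15}$ | $\ge4.5\times10^{74}$ |

*Table 1. Number of state equations required for the mean weights.*

Theorem 1 excludes only finitely many step sizes for each $N$. It therefore applies to all sufficiently small $\beta$, although the classical model is a good approximation there.

## 7. Conclusions

No choice of state variables reduces exact expectation analysis to a linear model of polynomial size, even for the mean weights under white input. With a generic two-tap coloring of a Gaussian input, the size must be exponential. Deciding mean-square stability is PSPACE-complete for finite-alphabet inputs and coNP-hard for Gaussian inputs. A linear state model that scales to long filters, as sought in [1], must therefore be approximate.

The results do not exclude accurate approximations. The lower bounds are proved only for lengths satisfying the stated primitive-root conditions, and for white input a gap remains between $N^{\Omega(\sqrt N)}$ and the exponential upper bound. The hardness reductions use long coloring filters, so they do not settle the complexity of stability for fixed $M$.
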